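# Thresholding the Smoothed Dual of the Potts Model: Partitions of Infinite Perimeter and the Rules That Avoid Them

Claude

*Autonomous unpublished manuscript*

**Abstract** Bae, Yuan and Tai compute partitions by smoothing the dual of the relaxed Potts model with a parameter $s>0$ and selecting the label of least dual cost at each point. With two labels this gives a global minimizer for every $s$. We show that with three or more labels, on the unit cube of any dimension, the result need not even have finite energy. We construct a single $C^\infty$ datum for which the relaxation is exact and the thresholded partition has infinite perimeter for every $s>0$. Its unsmoothed dual has two tied labels. If $s$ is fixed in advance, ties are unnecessary: every relatively compact open set is an output region for some smooth datum that satisfies the unique minimum condition. We then characterize all pointwise rounding rules that give finite perimeter for all bounded data. They are the rules that locally only compare single coordinates with constants. Finally, with three or more labels, no deterministic pointwise rule has a worst-case error that vanishes with $s$.

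**Keywords** Potts model · Convex relaxation · Entropic smoothing · Rounding · Sets of finite perimeter

## 1 Introduction

The continuous Potts model divides a domain into $n$ regions so as to minimize a data term plus the perimeters of the regions. Convex methods replace the labels by a function with values in the probability simplex, minimize, and round the result. For two labels nothing is lost in this process (Chan et al. 2006). For more labels, Zach et al. (2008) and Lellmann et al. (2009) round by selecting the largest coordinate.

Bae et al. (2011) work with the dual problem. They show that the relaxation is exact when the dual costs have a unique minimum at each point, and they also consider the case of two minima. For computation they replace the minimum by a log-sum-exp function with parameter $s$, and threshold the smoothed solution. Smoothing changes the relaxed energy by at most $s\log n$ per unit volume. They claim no such bound for the thresholded partition, but they report that smoothing resolves ties and gives partitions of low energy. The same smoothed model is used as a regularized softmax layer in segmentation networks (Jia et al. 2021).

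For two labels there is a complete explanation. By the level set theory of total variation (Chambolle and Darbon 2009), the set where the first coordinate of the smoothed solution exceeds $\gamma$ solves a two-label problem with data shifted by $s\log(\gamma/(1-\gamma))$. The shift vanishes at $\gamma=1/2$. So thresholding, with ties given to a fixed label, is exact for every $s$.

For more labels the known guarantees are of two kinds. On a finite graph, rounding an entropy regularized solution is exact for small $s$ if the linear program has a unique solution and that solution is integral (see Lee et al. 2020). The admissible $s$ depends on the graph. In the continuum, Lellmann et al. (2013) extended the randomized rounding of Kleinberg and Tardos (2002). It gives finite perimeter almost surely and, for nonnegative data, loses at most a factor two in expectation. Their argument averages over levels and says nothing about a fixed threshold. A single level set of a $BV$ function can have infinite perimeter, and the question is whether minimality prevents this, as it does for two labels. To our knowledge this question has not been answered.

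### 1.1 Contributions and Organization

We work on the unit cube and prove the following for $n\ge3$.

- There is a smooth datum with an exact relaxation, and two tied dual costs, whose thresholded partition has infinite perimeter for all $s>0$ simultaneously (Theorem 1).
- For fixed $s$, any relatively compact open set is an output region for some smooth datum satisfying the unique minimum condition (Theorem 2).
- An arbitrary pointwise rounding rule gives finite perimeter for all smooth data, or equivalently for all bounded data, if and only if it locally only compares single coordinates with constants (Theorem 3). The positive direction rests on a sharp perimeter estimate for every level set of every coordinate.
- Every deterministic pointwise rule has worst-case error at least twice the perimeter weight, for every $s$, on uniformly bounded smooth data with an exact relaxation (Proposition 3).

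In both examples, labels $3,\dots,n$ are more expensive than labels 1 and 2 at every point. Deleting them would leave the Potts minimizers unchanged and make the scheme exact.

Section 2 recalls the models. Section 3 contains the examples and Sect. 4 treats general rounding rules. One proposition is proved in the appendix.

## 2 The Smoothed Models and Their Thresholding Scheme

### 2.1 Primal and Dual Models

Let $\Omega=(0,1)^d$ with $d\ge1$, let $\alpha>0$, and let $f\in L^\infty(\Omega;\mathbb R^n)$. Smooth means $C^\infty$ up to the boundary. We write $\Delta$ for the probability simplex in $\mathbb R^n$, $\Delta^\circ$ for its relative interior, $e_i$ for its vertices, and $P$ for perimeter in $\Omega$. Standard facts on $BV$ can be found in Ambrosio et al. (2000).

The relaxed Potts model minimizes

$$E(u)=\int_\Omega f\cdot u\,dx+\alpha J(u),\qquad J(u)=\sum_{i=1}^n|Du_i|(\Omega),$$

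over $u\in BV(\Omega;\Delta)$. A labeling $\ell:\Omega\to\{1,\dots,n\}$ has energy $E(\ell)=E(e_\ell)$ if its regions have finite perimeter, and $E(\ell)=\infty$ otherwise. The relaxation is *exact* if a labeling attains $\min E$.

Let $C_\alpha$ be the set of vector fields $q$ with $|q|\le\alpha$, $\operatorname{div}q\in L^1(\Omega)$ and zero normal trace. For bounded $v\in BV(\Omega)$,

$$\int_\Omega v\operatorname{div}q\,dx\le\alpha|Dv|(\Omega).\tag{1}$$

The *dual costs* of $p\in C_\alpha^n$ are $r_i=f_i+\operatorname{div}p_i$. The dual model maximizes $\int_\Omega\min_i r_i\,dx$, and (1) gives

$$E(u)\ge\int_\Omega r\cdot u\,dx\ge\int_\Omega\min_i r_i\,dx.\tag{2}$$

Suppose that one label $l$ has minimal dual cost everywhere. Then equality holds in (2) for $u=e_l$, so $p$ is a dual solution and the relaxation is exact. If the minimum is unique everywhere, $e_l$ is the only minimizer of $E$.

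### 2.2 Smoothed Models

For $s>0$ the smoothed primal and dual energies are

$$E_s(u)=E(u)+s\int_\Omega\sum_i u_i\log u_i\,dx,\qquad D_s(p)=-s\int_\Omega\log\sum_i e^{-r_i/s}\,dx.$$

By compactness and strict convexity, $E_s$ has a unique minimizer $u^s$. The thresholding scheme of Bae et al. (2011) takes a maximizer $p$ of $D_s$ and selects

$$\ell(x)\in\arg\min_i\big(f_i(x)+\operatorname{div}p_i(x)\big).\tag{3}$$

Write $\sigma_s(r)_i=e^{-r_i/s}/\sum_j e^{-r_j/s}$. The following certificate is standard.

**Lemma 1** *Suppose that $u\in BV(\Omega;\Delta)$ and $p\in C_\alpha^n$ satisfy*

$$u=\sigma_s(f+\operatorname{div}p),\qquad\int_\Omega u_i\operatorname{div}p_i\,dx=\alpha|Du_i|(\Omega)\quad\text{for all }i.\tag{4}$$

*Then $u=u^s$ and $p$ maximizes $D_s$. For every maximizer of $D_s$, (3) is equivalent to $\ell(x)\in\arg\max_i u_i^s(x)$ almost everywhere.*

*Proof* For $y\in\Delta$ we have $r\cdot y+s\sum y_i\log y_i\ge-s\log\sum e^{-r_i/s}$, with equality exactly at $y=\sigma_s(r)$. Together with (1), this gives $E_s(u')\ge D_s(p')$ for all admissible $u',p'$. By (4), equality holds for $u,p$. Any other maximizer $p'$ also has $D_s(p')=E_s(u)$, which forces $u=\sigma_s(f+\operatorname{div}p')$. □

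The solution $u^s$ does not change if a common function is added to all $f_i$, or if $f,\alpha,s$ are multiplied by the same positive number. We may therefore take $\alpha=1$ in the constructions.

### 2.3 Monotone Profiles

Write $t=x_1$ and let $\nu$ be the unit vector in this direction. For $0<\delta\le1/8$, fix a smooth $z:[0,1]\to[0,1]$ that vanishes at both ends and equals 1 on $[\delta,1-\delta]$. We take $\delta=1/8$ except in Theorem 2.

**Lemma 2** *Let $u:[0,1]\to\Delta^\circ$ be smooth, with $u'$ supported in $[\delta,1-\delta]$. Suppose that $\epsilon_iu_i'\ge0$ for some signs $\epsilon_i=\pm1$. Then $u=u^s$ for the smooth data $f_i=-s\log u_i+\alpha\epsilon_iz'$.*

*Proof* The fields $p_i=-\alpha\epsilon_iz\nu$ satisfy (4). □

Suppose that a labeling alternates between two labels on infinitely many successive slabs $\{t\in I\}$. Then it has infinite perimeter, because the cross-sectional mean of the indicator of either region has infinite variation in $t$.

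## 3 Thresholded Partitions of Infinite Perimeter

The examples use the following mechanism. If the mass of the expensive labels decreases along $\nu$, then $u_1$ and $u_2$ can both increase. Their total variation does not depend on how they share the increase, so they can overtake each other at no cost.

### 3.1 Data with Dominated Labels

Let $n\ge3$, $\alpha=1$ and $M>0$. Fix a smooth function $R$ on $[0,1]$ with $R(0)=M+1+2\|z'\|_\infty$ and $0\le R'\le1$, where $R'$ is supported in $[\delta,1-\delta]$ and equals 1 on $[2\delta,1-2\delta]$. Put $K=1+\max R$.

For a smooth $g$ with $|g|\le1$ and $g'$ supported in $[2\delta,1-2\delta]$, define

$$f^g=(0,\ g,\ R-2z',\dots,R-2z'),\qquad U=\sigma_s(0,g,R,\dots,R).\tag{5}$$

Let $\bar g$ be the mean of $g$. Taking $p_2=-\big(\int_0^t(g-\bar g)\big)\nu$ and all other $p_i=0$ gives admissible fields with dual costs

$$(0,\ \bar g,\ R-2z',\dots,R-2z').\tag{6}$$

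Since $R-2z'\ge M+1$, the relaxation is exact by (2).

**Lemma 3** *On any interval where*

$$|g'|\le n^{-1}e^{-K/s},\tag{7}$$

*$U_1,U_2$ are nondecreasing and $U_3=\dots=U_n$ is nonincreasing. If (7) holds on $[0,1]$, then $U$ satisfies (4) for the data $f^g$, with $\bar p_1=\bar p_2=-z\nu$ and $\bar p_j=z\nu$ for $j\ge3$.*

*Proof* Put $U_0=1-U_1-U_2$, so that $U_0\ge U_3\ge n^{-1}e^{-K/s}$. Differentiation gives

$$sU_1'=U_1(U_0R'+U_2g'),\qquad sU_2'=U_2\big(U_0R'-(1-U_2)g'\big).$$

Both are nonnegative, because $R'=1$ wherever $g'\ne0$. The last claim follows as in Lemma 2. □

### 3.2 One Datum for All Smoothing Parameters

**Theorem 1** *Let $n\ge3$, $d\ge1$ and $\alpha,M>0$. There are smooth data $f$ with the following properties.*

1. *$f_j\ge\max(f_1,f_2)+M$ everywhere for $j\ge3$.*
2. *The relaxation is exact, and there is a dual solution whose costs have exactly two minima at every point.*
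3. *For every $s>0$, $D_s$ has a maximizer. Every labeling obtained by (3) from any maximizer has infinite perimeter, however ties are broken.*

No fixed nonconstant $g$ satisfies (7) for all $s$. When (7) fails, the solution develops plateaus, and these could erase the oscillations elsewhere. The next proposition shows that an interval on which the two labels have equal costs stops this effect. It is proved in the appendix.

**Proposition 1** *Let $s>0$ and $b<a<1$. Let $\rho_1,\rho_2$ be continuous nondecreasing functions on $[b,1]$ that have equal integrals and coincide on $[b,a]$. Assume*

$$\rho_1(b)\ge0,\qquad\rho_1(a)-\rho_1(b)\ge s\log6.$$

*Let $(u_0,u_1,u_2)$ minimize*

$$\int_b^1\Big(s\sum_{i=0}^2u_i\log u_i-\rho_1u_1-\rho_2u_2\Big)dt\tag{8}$$

*among nonnegative triples with sum 1 and with $u_1,u_2$ nondecreasing. Then all three functions are bounded away from zero. For $i=1,2$, put*

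$$w_i=s\log(u_i/u_0),\qquad\theta_i(t)=\int_t^1(w_i-\rho_i).$$

*These functions satisfy:*

*(a) $\theta_i\ge0$, $\theta_i(b)=\theta_i(1)=0$, and $u_i$ is locally constant on $\{\theta_i>0\}$;*

*(b) $w_1(b+)=w_2(b+)=\rho_1(b)$.*

*Proof of Theorem 1* For $k\ge2$ let

$$b_k=4^{-k},\qquad s_k=b_k/n,\qquad I_k=\big(\tfrac12+\tfrac12b_k,\ \tfrac12+b_k\big).$$

Choose nonzero $g_k\in C_c^\infty(I_k)$ with mean zero and $\|g_k\|_{C^k}\le n^{-1}e^{-K/s_{k+1}}$. The series $g=\sum_kg_k$ converges in every $C^m$. Take $f=f^g$. Property 1 is clear, and property 2 follows from (6) with $\bar g=0$.

For property 3 it suffices to verify (4), for each $s$, with a function that equals $U$ on all but finitely many $I_k$. Indeed, the unique largest coordinate of $U$ is $U_1$ where $g>0$ and $U_2$ where $g<0$, and $g$ takes both signs on each $I_k$.

If $s>s_2$, Lemma 3 applies on $[0,1]$. Otherwise choose $k\ge2$ with $s_{k+1}<s\le s_k$, and set

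$$b=\tfrac12+b_k,\qquad a=\tfrac12+2b_k,\qquad\rho_1=R-s\log(n-2),\qquad\rho_2=\rho_1-g.$$

Then (7) holds on $[0,b]$. Also $g=0$ on $[b,a]$, $\int_b^1g=0$, and both $\rho_i$ are nondecreasing. Finally, $\rho_1(b)\ge1-(\log n)/n>0$ and $\rho_1(a)-\rho_1(b)=b_k\ge3s$. Thus Proposition 1 applies.

Let $u=U$ on $[0,b]$. On $(b,1)$ take $u_1,u_2$ from the proposition and put $u_j=u_0/(n-2)$ for $j\ge3$. By (b), the two definitions agree at $b$. Hence $u_1,u_2$ are nondecreasing on $(0,1)$ and the other coordinates are nonincreasing.

The function $u$ is constant on $(0,1/8)$. It is also constant on $(7/8,1)$. There the $\rho_i$ are constant, so otherwise replacing $u$ by its mean on that interval would preserve monotonicity and decrease (8). Thus $Du$ is concentrated on $\{z=1\}$.

Extend $\theta_i$ by zero to $[0,b]$. Since $w_i$ is nondecreasing, (a) and (b) give

$$0\le\theta_i(t)=\int_b^t(\rho_i-w_i)\le\int_b^t\big(\rho_i-\rho_i(b)\big)\le1\qquad(t\ge b).$$

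Therefore the Lipschitz fields

$$p_i=(\theta_i-z)\nu\quad(i=1,2),\qquad p_j=z\nu\quad(j\ge3)$$

belong to $C_1$. Their dual costs satisfy, for $i\le2<j$,

$$r_j-r_i=\rho_i-\theta_i'+s\log(n-2)=s\log(u_i/u_j).$$

This is the first condition in (4). The second follows by integration by parts, because $\int\theta_i\,dDu_i=0$ by (a). Since $u=U$ on $I_m$ for all $m\ge k$, the proof is complete. □

### 3.3 Prescribed Regions under the Unique Minimum Condition

**Theorem 2** *Let $n\ge3$, $d\ge1$ and $\alpha,s,M>0$. Let $A_1,A_2$ be disjoint open sets with compact closures in $\Omega$. There are smooth data $f$ with the following properties.*

1. *$f_j\ge\max(f_1,f_2)+M$ everywhere for $j\ge3$.*
2. *There is a smooth dual solution whose costs have their unique minimum at label 1 at every point. In particular, the constant labeling 1 is the only minimizer of $E$.*
3. *$D_s$ has a maximizer, and (3) gives label 1 on $A_1$ and label 2 on $A_2$. If ties go to the smallest index, the region of label 2 is $A_2$ up to a null set.*

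*Proof* Choose $\delta$ so that both closures lie in $(3\delta,1-3\delta)^d$. Take a smooth nondecreasing $g$ that satisfies (7), vanishes on $[0,1-3\delta]$ and is a positive constant on $[1-2\delta,1]$. Let $U,\bar p$ be as in Lemma 3. On the slab $\Sigma=\{2\delta<t<1-3\delta\}$ we have $U_1=U_2$, and their derivative is bounded below by a positive constant.

Choose $\phi\in C_c^\infty(\Omega)$ with $\{\phi>0\}=A_1$ and $\{\phi<0\}=A_2$. For small $\eta>0$ put

$$u=U+\eta\phi\,(e_1-e_2).$$

Then $u$ takes values in $\Delta^\circ$, and $\nabla u_1,\nabla u_2$ do not vanish on $\Sigma$. Set $p_i=-\nabla u_i/|\nabla u_i|$ on $\Sigma$ for $i=1,2$, and $p_i=\bar p_i$ in all other cases. These fields are smooth and admissible, since they differ from $\bar p$ only on $\operatorname{supp}\phi$. Define

$$f_i=f_i^g+\operatorname{div}(\bar p_i-p_i)+s\log(U_i/u_i).$$

The pair $u,p$ satisfies (4). For small $\eta$ we have $u_1>u_j$ for $j\ge3$. Moreover $u_1>u_2$ on $A_1$, and $\{u_2>u_1\}=A_2$. This proves property 3.

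As $\eta\to0$, $f$ converges uniformly to $f^g$. For $f^g$, property 1 holds with a uniform margin. Since $\bar g>0$, label 1 is also the unique minimum in (6) with a uniform margin. Both facts persist for small $\eta$, and (2) gives property 2. □

### 3.4 Discussion and Comments

The failure cannot be avoided by approximating the smoothed solution.

**Corollary 1** *Take the data of Theorem 1 and any $s>0$. If $v^k\to u^s$ in $L^1$ and $\ell_k\in\arg\max_iv_i^k$ almost everywhere, then $E(\ell_k)\to\infty$.*

*Proof* Otherwise a subsequence of $\ell_k$ has bounded perimeter. Along a further subsequence, $\ell_k$ and $v^k$ converge almost everywhere. The limiting labeling has finite perimeter and selects a largest coordinate of $u^s$, contrary to Theorem 1. □

This covers every convergent discretization. It also covers perturbations of the data that tend to zero in $L^1$. Indeed, strong convexity gives $s\|u-\tilde u\|_{L^2}^2\le\int(f-\tilde f)\cdot(\tilde u-u)$ for the smoothed solutions $u,\tilde u$ of two data $f,\tilde f$.

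For $n=3$, both examples are segmentation problems for smooth two-channel images $I$. If $c_1,c_2,c_3\in\mathbb R^2$ are affinely independent, the differences $|I-c_i|^2-|I-c_1|^2$, $i=2,3$, are affine coordinates for $I$. Hence any smooth datum has the form $f_i=|I-c_i|^2$ up to a common function.

## 4 Pointwise Rounding Rules

We now ask which rules could replace (3). A *rule* is any map $T:\Delta^\circ\to\{1,\dots,n\}$, and its output is $T\circ u^s$. No regularity of $T$ is assumed.

### 4.1 Level Sets of Single Coordinates

Although $\{u_1^s>u_2^s\}$ can have infinite perimeter, no set $\{u_i^s>\gamma\}$ can. The proof adapts the truncation argument of the scalar theory to the simplex. Put

$$\omega=\max_{i,j}\|f_i-f_j\|_\infty,\qquad\tau=\frac{e^{-\omega/s}}n,\qquad\Lambda=\frac{(n-1)(2\omega+s\log n)}{2\alpha}.$$

**Proposition 2** *Let $n\ge2$, $f\in L^\infty$ and $u=u^s$. Then $u_i\ge\tau$ almost everywhere. For every $i$ and every $\gamma\in[0,1]$,*

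$$2\alpha\,P(\{u_i>\gamma\})\le\int_{\{u_i>\gamma\}}\sum_{j\ne i}\Big(f_j-f_i+s\log\frac{u_j}{u_i}\Big)dx.\tag{9}$$

*In particular, $P(\{u_i>\gamma\})\le\Lambda|\{u_i>\gamma\}|$, and likewise for $\{u_i\ge\gamma\}$.*

*Proof* By reflection and mollification, $u$ is an $L^1$ limit of smooth $\Delta$-valued functions along which $J$ converges. By lower semicontinuity, it therefore suffices to check the two inequalities for $J$ below on smooth functions. Write $F(y)=f\cdot y+s\sum y_j\log y_j$.

*Lower bound.* On $\{u_i<\tau\}$ let $\tilde u=\kappa u+(1-\kappa)e_i$, where $\kappa=(1-\tau)/(1-u_i)<1$. Elsewhere let $\tilde u=u$. On the first set $\tilde u_i=\tau$ and

$$\sum_{j\ne i}|\nabla\tilde u_j|=\kappa\sum_{j\ne i}\Big|\nabla u_j+\frac{u_j}{1-u_i}\nabla u_i\Big|\le\kappa\sum_j|\nabla u_j|.$$

Thus $J(\tilde u)\le J(u)$.

Along the segment from $u(x)$ to $\tilde u(x)$, the weights $\lambda_j=y_j/(1-y_i)$, $j\ne i$, are constant. Their entropy is at most $\log(n-1)$. For $0<y_i<\tau$, the derivative of $F$ along the segment with respect to $y_i$ is therefore

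$$\sum_{j\ne i}\lambda_j\Big(f_i-f_j+s\log\frac{y_i}{y_j}\Big)\le\omega+s\log\frac{(n-1)y_i}{1-y_i}<\omega+s\log(n\tau)=0,$$

where terms with $\lambda_j=0$ are omitted. By minimality, $\{u_i<\tau\}$ is a null set.

*Perimeter bound.* For $\eta>0$ let $\psi=\min((u_i-\gamma)_+,\eta)$. Define $\tilde u_i=u_i-\psi$ and $\tilde u_j=u_j+\psi/(n-1)$ for $j\ne i$. This function takes values in $\Delta$. We claim that

$$J(\tilde u)+\frac2{n-1}|D\psi|(\Omega)\le J(u).\tag{10}$$

Gradients change only on $\{\gamma<u_i<\gamma+\eta\}$. There put $q=\nabla u_i/(n-1)$ and $a_j=\nabla\tilde u_j$ for $j\ne i$, so that $\sum a_j=0$. The pointwise form of (10) is

$$\sum_{j\ne i}|a_j|\le\sum_{j\ne i}|a_j-q|+(n-3)|q|.\tag{11}$$

This is clear if all $a_j$ vanish. Otherwise write $a_j=|a_j|N_j$ with unit vectors $N_j$, and let $c_j=|a_j|/\max_l|a_l|$. Then $\sum c_jN_j=0$, and the triangle inequality gives $\sum c_j\ge2$. Hence

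$$\Big|\sum N_j\Big|=\Big|\sum(1-c_j)N_j\Big|\le n-3.$$

Summing $|a_j-q|\ge|a_j|-N_j\cdot q$ proves (11).

Minimality and (10) now give

$$\frac{2\alpha}{n-1}|D\psi|(\Omega)\le\int_\Omega\big(F(\tilde u)-F(u)\big)dx.$$

Divide by $\eta$ and let $\eta\to0$. Lower semicontinuity on the left and dominated convergence on the right yield (9). The bound with $\Lambda$ follows from $u_j/u_i\le1/\tau$. Approximating $\gamma$ from below gives the statement for $\{u_i\ge\gamma\}$. □

The constant in (9) is sharp for every $n$. Equality holds for the profiles of Lemma 2 when $\epsilon_i=1$ and exactly one other sign is $-1$.

The proposition also shows that the data in Theorem 2 must depend on $s$ when $A_2$ is nonempty.

**Corollary 2** *If $f\in L^\infty$ and a constant labeling $l$ is the only minimizer of $E$, then $u_l^s>1/2$ almost everywhere for all sufficiently small $s$.*

*Proof* Since $E(u^s)\le\min E+s\log n$, compactness gives $u^s\to e_l$ in $L^1$. For $i\ne l$, the measure of $A=\{u_i^s>1/(2n)\}$ therefore tends to zero. The relative isoperimetric inequality gives $c|A|^{(d-1)/d}\le P(A)\le\Lambda|A|$ whenever $0<|A|\le1/2$. As $\Lambda$ stays bounded, $A$ is null for small $s$. □

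### 4.2 Rules That Give Finite Perimeter

Call a rule $T$ *coordinatewise* if every $\bar y\in\Delta^\circ$ has a neighborhood in which $T(y)$ depends only on the signs, in $\{-,0,+\}$, of $y_1-\bar y_1,\dots,y_n-\bar y_n$. The decision boundaries of such a rule are parallel to the facets of the simplex. Random cuts of this shape are familiar from multiway cut (Karger et al. 2004).

**Theorem 3** *Fix $n\ge2$, $d\ge1$ and $\alpha,s>0$. For any rule $T$ the following are equivalent.*

1. *$T\circ u^s$ has finite perimeter for all smooth data.*
2. *$T\circ u^s$ has finite perimeter for all bounded data, with a bound that depends on the data only through $\omega$.*
3. *$T$ is coordinatewise.*

*Proof* Clearly 2 implies 1.

Assume 3. By Proposition 2, $u^s$ takes values in the compact set $\{y\in\Delta:\min_i y_i\ge\tau\}$. Cover this set by finitely many coordinate boxes that are neighborhoods as in the definition. On this set, $T$ is then a function of finitely many signs of the form $\operatorname{sign}(y_i-\gamma)$. Each output region is thus a Boolean combination of a fixed finite number of sets $\{u_i^s>\gamma\}$ and $\{u_i^s\ge\gamma\}$. Each of these has perimeter at most $\Lambda$, which proves 2.

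Now suppose that 3 fails at $\bar y$. There are finitely many sign patterns and labels. So one sign pattern of $y-\bar y$ is realized arbitrarily near $\bar y$ by points of each of two fixed labels. Choose points $y^k$ with this pattern and with alternating labels, such that

$$|y^k-\bar y|\le e^{-k^2},\qquad|y_i^{k+1}-\bar y_i|\le|y_i^k-\bar y_i|\quad\text{for all }i.$$

Each coordinate of this sequence is monotone.

Let $t_k=\frac12-2^{-k-1}$. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to 0 near 0 and to 1 near 1. Define

$$u(t)=y^k+(y^{k+1}-y^k)\,\chi\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)\qquad(t_k\le t\le t_{k+1},\ k\ge1),$$

with $u=y^1$ for $t\le1/4$ and $u=\bar y$ for $t\ge1/2$. Its derivative of order $m\ge1$ is $O(2^{mk}e^{-k^2})$ on the $k$th interval, so $u$ is smooth. By Lemma 2, $u=u^s$ for smooth data. But $T\circ u$ alternates on infinitely many slabs, so 1 fails. □

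For $n\ge3$, the largest coordinate rule is not coordinatewise. Near a point where $\bar y_1=\bar y_2$ exceeds the other coordinates, the pattern $(+,+,-,\dots,-)$ contains both labels. Adding constant offsets to the costs in (3) only moves this point.

On the other hand, the rule

$$T(y)=\min\{i:y_i\ge1/n\}$$

is coordinatewise, and for $n=2$ it agrees with (3). In dual terms it selects the first label with $r_i\le-s\log\big(\frac1n\sum_je^{-r_j/s}\big)$. By Proposition 2, for fixed bounded data its output has bounded perimeter uniformly in $0<s\le1$.

### 4.3 Approximation Bounds

A change of rule restores finite energy. It cannot transfer the error bound $s\log n$ to the rounded partition.

**Proposition 3** *There is an absolute constant $C$ such that, for all $n\ge3$, $\alpha,s>0$ and every rule $T$,*

$$\sup_f\big(E(T\circ u^s)-\min E\big)\ge2\alpha.$$

*The supremum is over smooth data with $\max_i\|f_i\|_\infty\le C\alpha$ for which the relaxation is exact.*

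*Proof* Let $\alpha=1$ and $R_0=7+2\|z'\|_\infty$. Consider

$$O=\{\sigma_s(0,g,R,\dots,R):|g|<3,\ R_0<R<R_0+1\}.$$

The coordinates $(y_1,y_2)$ identify $O$ with a connected open subset of the plane. Each point of $O$ is the smoothed solution for the corresponding constant data, for which the relaxation is exact. The error for these data is at least 2 if $T$ selects a label $j\ge3$, or label 2 when $g=2$, or label 1 when $g=-2$. We may therefore assume $T(O)=\{1,2\}$.

Join two points with different labels by a polygonal path in $O$ whose segments are parallel to the $y_1$ or $y_2$ axis. Subdividing it gives arbitrarily short segments whose endpoints have different labels. Traverse one of them in the increasing direction by a smooth monotone profile

$$u(t)=\sigma_s(0,g(t),R(t),\dots,R(t)),$$

with $u'$ supported in $[1/8,7/8]$. By Lemma 2, this is the smoothed solution for $f=(0,g,R-2z',\dots,R-2z')$.

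The oscillation of $g$ can be made arbitrarily small. The fields used in (6) are then admissible, so the relaxation is exact with value $\min(0,\bar g)$. The output uses only labels 1 and 2, and has different labels near $t=0$ and $t=1$. Hence

$$E(T\circ u)\ge2+\int_0^1\min(0,g)\,dt\ge2+\min(0,\bar g)-\operatorname{osc}g.\qquad\square$$

## 5 Conclusions

With three or more labels, thresholding the smoothed dual admits no energy guarantee based only on smoothness of the data and exactness of the relaxation. One datum makes it fail for all $s$, and for fixed $s$ it can fail under the unique minimum condition. The coordinatewise rules are exactly the pointwise rules that give finite perimeter for all bounded data. A worst-case error that vanishes with $s$ is out of reach of all deterministic pointwise rules.

The examples use two labels with nearly equal costs, and we make no claim about typical images. One case remains open. Suppose that the data are fixed and bounded, and that the only relaxed minimizer is a nonconstant labeling. We do not know whether the energy of the thresholded partition must then converge to the minimum as $s\to0$.

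## Appendix: Proof of Proposition 1

Part (a) is a version of the cumulative sum conditions of isotonic regression (Barlow et al. 1972). A minimizer of (8) exists by Helly's selection theorem, and we take it right-continuous.

*Step 1: proof of (a).* Perturb the minimizer towards the constant triple $(\frac13,\frac13,\frac13)$. By convexity the difference quotients converge monotonically, and by minimality their limit has nonnegative integral. This forces all three $u_i$ to be positive almost everywhere, with $\log u_i\in L^1$. By monotonicity they are positive throughout $(b,1)$. The $w_i$ are integrable and nondecreasing.

The same argument for any admissible $\tilde u$ gives

$$\sum_{i=1}^2\int_b^1(w_i-\rho_i)\tilde u_i\ \ge\ c:=\sum_{i=1}^2\int_b^1(w_i-\rho_i)u_i.$$

Taking $\tilde u_1=\tilde u_2=0$ shows that $c\le0$. Taking $\tilde u_i=1_{(t,1)}$, with the other of $\tilde u_1,\tilde u_2$ equal to zero, shows that $\theta_i(t)\ge c$.

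Let $\mu_i$ be the measure $Du_i$ plus an atom of mass $u_i(b+)$ at $b$. The measures $\mu_1,\mu_2$ have combined mass $1-u_0(1-)$, and Fubini's theorem gives $c=\sum_i\int\theta_i\,d\mu_i$. Therefore

$$\sum_{i=1}^2\int(\theta_i-c)\,d\mu_i+(-c)\,u_0(1-)=0.\tag{12}$$

All terms are nonnegative, so each vanishes.

If $u_0(1-)=0$, then both $w_i$ tend to $+\infty$ at 1. So $\theta_i>0\ge c$ on an interval ending at 1. By (12), $u$ is constant there, and thus $u_0=0$ there, a contradiction. Hence $u_0(1-)>0$ and $c=0$.

If $u_i(b+)=0$ for some $i\in\{1,2\}$, then $w_i\to-\infty$ at $b$. So $\theta_i'=\rho_i-w_i>0$, and hence $\theta_i>0$, on an interval starting at $b$. By (12), $u_i=0$ there, again a contradiction. Thus $\mu_i$ has an atom at $b$, and $\theta_i(b)=0$. This proves (a) and the lower bounds on the $u_i$.

*Step 2: $u_0$ at least halves on $(b,a)$.* Let $y$ be the first zero of $\theta_1\theta_2$ in $[a,1]$, say $\theta_i(y)=0$. By (a), $u(a-)=u(y-)$. The left derivative of $\theta_i$ at $y$ is nonpositive, so

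$$w_i(a-)=w_i(y-)\ge\rho_i(y)\ge\rho_1(a).$$

It follows that $u_0(a-)\le e^{-\rho_1(a)/s}$.

The right derivatives of both $\theta_i$ at $b$ are nonnegative, so $w_i(b+)\le\rho_1(b)$. Since $1=u_0(1+e^{w_1/s}+e^{w_2/s})$ and $\rho_1(b)\ge0$, we obtain

$$u_0(b+)\ge\tfrac13e^{-\rho_1(b)/s}\ge2e^{-\rho_1(a)/s}\ge2u_0(a-).\tag{13}$$

*Step 3: $u_1(b+)=u_2(b+)$.* Suppose that $u_1(b+)>u_2(b+)$. Let $(b,y)$ be the maximal initial subinterval of $(b,a)$ on which $u_1>u_2$. There $(\theta_2-\theta_1)'=w_1-w_2>0$, so $\theta_2>0$ on $(b,y]$. By (a), $u_2$ is constant up to and slightly beyond $y$. As $u_1$ is nondecreasing, this forces $y=a$, and $u_2(a-)=u_2(b+)$.

For $t>a$, (13) now gives

$$\begin{aligned}u_1(t)&\ge u_1(a-)=u_1(b+)+u_0(b+)-u_0(a-)\\&>u_2(b+)+u_0(a-)=1-u_1(a-)\ge u_2(t).\end{aligned}$$

Hence $w_1>w_2$ almost everywhere on $(b,1)$. This contradicts

$$\int_b^1(w_1-w_2)=\theta_1(b)-\theta_2(b)+\int_b^1(\rho_1-\rho_2)=0.$$

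The opposite inequality is excluded by symmetry.

*Step 4: proof of (b).* We have shown that $w_1(b+)=w_2(b+)\le\rho_1(b)$. Suppose that the inequality is strict. Then both $\theta_i$ are positive on a maximal interval $(b,y)$, and one of them vanishes at $y$. On this interval $u$ is constant by (a), so

$$\theta_i'=\rho_i-w_i(b+)\ge\rho_1(b)-w_i(b+)>0\qquad(i=1,2).$$

Thus neither $\theta_i$ vanishes at $y$, a contradiction. □
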